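# The Optimal Low-Rate Tradeoff under Wasserstein Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qiu and Wagner partly determined how fast rate and Wasserstein distortion can vanish together as the pooling width $\sigma$ grows. We complete the picture in their setting: an i.i.d. finite-alphabet source with full support, the identity feature, and two-sided geometric pooling. We find the distortion-rate function up to constant factors for every rate and every $\sigma\ge1$. For rates at most $(\log\sigma)^{-2}$, we express its exact leading term through a Gaussian coding problem. We also prove spectral bounds that determine the optimal exponents of such sources for every pooling family, every nonconstant finite-window feature map, and every dimension.

## I. Introduction

Rate-distortion theory traditionally compares a source with its reconstruction one sample at a time [1]. Images optimized in this way can look unnatural, which has led to the study of *realism* constraints that compare distributions [2], [3]. *Wasserstein distortion*, due to Qiu, Wagner, Ballé and Theis [4], covers both viewpoints. It compares local feature histograms pooled over a width $\sigma$, so that narrow pooling measures fidelity and wide pooling measures realism. It has since been used to optimize image codecs [5].

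Qiu and Wagner [6] asked when rate $\sigma^\alpha$ suffices for distortion $\sigma^\beta$ as $\sigma\to\infty$. They considered an i.i.d. finite-alphabet sequence with the identity feature and geometric pooling. They achieved every $\beta>-1/2$ at zero rate, and every $\beta>-3/2-\alpha$ for $-1<\alpha<0$. Their converse gives a distortion of order at least $\sigma^{-1/2}$ when $\alpha<-2$. This left the range $-2\le\alpha<0$ open, and we know of no later improvement.

In the same setting, for a source with full support, we show that the least distortion at rate $R$ satisfies
$$\Delta_\sigma(R)\asymp\frac{\Delta_H(R)}{\sqrt\sigma\,(1+\sigma R)^{3/2}}\qquad(\sigma\ge1,\ R\ge0),\tag{1}$$
where $\Delta_H$ is the Hamming distortion-rate function. Hence, for $\alpha<0$, the optimal exponent is
$$\beta^*(\alpha)=\min\left\{-\tfrac12,\ -2-\tfrac32\alpha\right\}.\tag{2}$$

| Range | Upper bound on $\beta^*$ in [6] | Lower bound in [6] | Exact value |
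|---|---|---|---|
| $\alpha<-2$ | $-1/2$ | $-1/2$ | $-1/2$ |
| $-2\le\alpha\le-1$ | $-1/2$ | none | $-1/2$ |
| $-1<\alpha<0$ | $-3/2-\alpha$ | none | $-2-3\alpha/2$ |

We then identify the constants. If $\sigma R\to r<\infty$, then $\sqrt\sigma\,\Delta_\sigma(R)$ converges to the distortion-rate function $\mathcal G(r)$ of an explicit Gaussian process. If $\sigma R\to\infty$ and $R\le(\log\sigma)^{-2}$, then $\Delta_\sigma(R)\sim\kappa\,\sigma^{-2}R^{-3/2}$, where $\kappa=\lim_{r\to\infty}r^{3/2}\mathcal G(r)$. We evaluate $\mathcal G(0)$, but have no closed form for $\kappa$ or for $\mathcal G(r)$ with $r>0$.

Underlying (1) is a pair of bounds for i.i.d. sources that allow any pooling distribution, any nonconstant finite-window feature map, and any dimension. They agree up to a constant factor in distortion and a logarithmic factor in rate. The upper bound adapts classical reverse water-filling [1]. The converse needs a different argument, because the source is discrete and the distortion behaves like an absolute error, which second moments alone do not bound from below.

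Section II sets up the distortion measure. Section III describes the spectrum of the pooled source and its Gaussian limit. Section IV states and proves the coding theorems.

## II. Wasserstein Distortion

Let $X=\{X_n\}_{n\in\mathbb Z^\nu}$ be i.i.d. on $\mathcal X=\{1,\dots,A\}$, $A\ge2$, with probability mass function (PMF) $p$. Assume $p_{\min}=\min_ip_i>0$. The feature at site $n$ is
$$Z_n=\phi\big((X_{n+k})_{|k|_\infty\le m}\big),$$
where $m\ge0$ is fixed and $\phi$ is nonconstant, with range $\mathcal Z$. For a *pooling PMF* $q$ on $\mathbb Z^\nu$, put
$$Y_n=\sum_kq(k)\,e_{Z_{n-k}},$$
where $e_z$ is the point mass at $z$, viewed as a vector. A reconstruction $\hat X$ over the same alphabet yields $\hat Y$ in the same way.

Let $d$ be a symmetric cost on $\mathcal Z$ that vanishes on the diagonal and has off-diagonal values in $[d_{\min},d_{\max}]\subset(0,\infty)$. Let $W_2^2(\mu,\mu')$ be the least mean of $d^2$ over couplings of $\mu$ and $\mu'$. The distortion on the block $\Lambda=\Lambda_N=\{-N,\dots,N\}^\nu$ is
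$$D=\frac1{|\Lambda|}\sum_{n\in\Lambda}W_2^2(Y_n,\hat Y_n).$$
The sandwich argument of [6] gives
$$\tfrac12d_{\min}^2|\mu-\mu'|_1\le W_2^2(\mu,\mu')\le\tfrac12d_{\max}^2|\mu-\mu'|_1.\tag{3}$$
Gluing an optimal coupling to a maximal coupling gives
$$|W_2^2(\mu,\mu')-W_2^2(\mu,\mu'')|\le d_{\max}^2|\mu'-\mu''|_1.\tag{4}$$

The *basic model* is that of [6]: $\nu=1$, $Z_n=X_n$, and $q$ is the geometric PMF
$$q_\sigma(k)=\tanh\!\big(\tfrac1{2\sigma}\big)\,e^{-|k|/\sigma}.$$
We take $\sigma\ge1$. Write $\nabla^2u_n=u_{n+1}-2u_n+u_{n-1}$ and $\mathcal Fu(\omega)=\sum_nu_ne^{-i\omega\cdot n}$. With $s=1/(2\sinh\frac1{2\sigma})\in[\sigma/2,\sigma]$, summing a geometric series gives
$$\mathcal Fq_\sigma(\omega)=\frac1{1+4s^2\sin^2(\omega/2)},\qquad q_\sigma-s^2\nabla^2q_\sigma=\delta_0.\tag{5}$$

Logarithms are natural, and $|\cdot|$ is the Euclidean norm. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $\nu,p,\phi,d$.

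We will often use one entropy bound. Comparing an integer random variable $Q$ with the law proportional to $e^{-t|k|}$ gives $H(Q)\le t\,\mathbb E|Q|+2/t$ for all $t>0$. Hence
$$H(Q)\le3\sqrt{\mathbb E|Q|}.\tag{6}$$

## III. The Pooled Source and Its Gaussian Limit

### A. Spectrum

Let $f_z$ be the spectral density of the field $\mathbb 1\{Z_n=z\}$. It is a trigonometric polynomial. Put $f=\sum_zf_z$ and $S=|\mathcal Fq|^2f$. For $\theta>0$ define
$$V(\theta)=\int\min(S,\theta),\qquad J(\theta)=\int\log(1+S/\theta),$$
where frequency integrals use the uniform probability measure on $[-\pi,\pi]^\nu$.

The features are dependent, but their spectrum can be traced to independent single-site changes. A *pattern* consists of $z\in\mathcal Z$, symbols $a\ne b$, and a configuration $x$ on $\{0<|k|_\infty\le2m\}$. Its *response* $w(n)$ is the change in $\mathbb 1\{Z_n=z\}$ when the origin, surrounded by $x$, is switched from $b$ to $a$. It vanishes for $|n|_\infty>m$. Let $\mathcal W$ be the finite list of responses, one for each pattern.

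**Lemma III.1.**

*(a) We have $f\le\sum_{w\in\mathcal W}|\mathcal Fw|^2$.*

*(b) For each pattern there are a constant $\tau>0$, side information $\Gamma$, and variables $\{\zeta_j\}$ with $\mathbb E\zeta_j^2=\tau$, such that $\mathbb 1\{Z_n=z\}-(w*\zeta)_n$ is a function of $\Gamma$ for every $n$. Given $\Gamma$, the $\zeta_j$ are independent and centered, and each lies in an interval of length one.*

*(c) We have $f(0)>0$.*

### B. Gaussian Limit

This subsection concerns the basic model. On $\mathbb V=\{v\in\mathbb R^A:\sum_iv_i=0\}$ define the transshipment norm
$$\|v\|=\min\Big\{\sum_{i,j}d^2(i,j)F_{ij}:\ F_{ij}\ge0,\ \sum_j(F_{ij}-F_{ji})=v_i\text{ for all }i\Big\}.$$
Its dual form appears in the limit laws of Sommerfeld and Munk [7].

**Lemma III.2.** *We have $W_2^2(\mu,\mu')\ge\|\mu-\mu'\|$, with equality when $\mu$ and $\mu'$ lie in a sufficiently small neighborhood of $p$.*

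Let $\xi_k=e_{X_k}-p$, which has covariance $\Sigma=\operatorname{diag}(p)-pp^{\mathsf T}$. Let $B$ be a two-sided Brownian motion with covariance $\Sigma$. Define
$$P_\sigma(t)=\frac{e^{-|t|/\sigma}}{2\sigma},\qquad U_\sigma(t)=\sum_kP_\sigma(t-k)\xi_k,\qquad G_\sigma(t)=\int P_\sigma(t-u)\,dB(u).$$
Then $Y_n=p+a_\sigma U_\sigma(n)$, where $a_\sigma=2\sigma\tanh\frac1{2\sigma}$ is at most one and tends to one.

The *chord error* of a path at a point of an interval is its value at that point minus the linear interpolant of its endpoint values.

**Lemma III.3.** *Let $h\ge1$. Every chord error of $U_\sigma$ on an interval of length at most $h$ has the form $\sum_kc_k\xi_k$, with deterministic scalars satisfying $\sum_kc_k^2\le C\sigma^{-4}h^3$.*

For a $\mathbb V$-valued process $U$, call $(r,\Delta)$ *attainable* if there are countably-valued random functions $\tilde U_T\in L^1([0,T];\mathbb V)$, jointly distributed with $U$, such that
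$$\limsup_{T\to\infty}\frac{H(\tilde U_T)}T\le r,\qquad\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\|U(t)-\tilde U_T(t)\|\,dt\le\Delta.$$
The attainable set is closed, by a diagonal argument. Let $\mathcal D_U(r)$ be the least attainable $\Delta$, and put $\mathcal G=\mathcal D_{G_1}$. Adding descriptions and applying Brownian scaling give, respectively,
$$\mathcal D_{U+U'}(r+r')\le\mathcal D_U(r)+\mathcal D_{U'}(r'),\qquad\mathcal D_{G_\sigma}(R)=\sigma^{-1/2}\mathcal G(\sigma R).\tag{7}$$

**Theorem III.4.** *The function $\mathcal G$ is convex and continuous on $[0,\infty)$, and $\mathcal G(0)=\frac12\mathbb E\|B(1)\|$. The limit $\kappa=\lim_{r\to\infty}r^{3/2}\mathcal G(r)$ exists and is finite.*

**Theorem III.5.** *Fix $\epsilon>0$. As $L\to\infty$, uniformly in $\sigma\ge1$ and $R\ge0$,*
$$\mathcal D_{U_\sigma}(R+\epsilon/L)\le\mathcal D_{G_\sigma}(R)+o(\sigma^{-2}L^{3/2}).$$
*The same holds with $U_\sigma$ and $G_\sigma$ exchanged.*

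Dereich and Scheutzow [8] proved the existence of constants analogous to $\kappa$ for fractional Brownian motion. We borrow their device of splitting off a component whose coding cost is negligible. The results of this section are proved in Appendix A.

## IV. Rate-Distortion Analysis

We use the definitions of [6], with rates in nats.

**Definition IV.1.** A code of rate $R$ maps $X_\Lambda$ to one of at most $\lceil e^{|\Lambda|R}\rceil$ words in $\mathcal X^\Lambda$. It acts separately on the translates of $\Lambda$ that tile $\mathbb Z^\nu$. The pair $(R,\Delta)$ is *achievable* if such codes satisfy $\limsup\mathbb ED\le\Delta$ along some sequence $N\to\infty$. The region $RD$ is the closure of the achievable set, and $\Delta(R)=\min\{\Delta:(R,\Delta)\in RD\}$.

**Definition IV.2.** For pooling PMFs indexed by $\sigma$, the *convergence rate region* is the closure of the set of $(\alpha,\beta)$ such that $\Delta_\sigma(\sigma^\alpha)\le\sigma^\beta$ for all large $\sigma$.

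A superscript $\circ$ marks a quantity computed after every symbol outside $\Lambda$ is replaced by $1$. This changes $Y_n$ and $\hat Y_n$, in $\ell^1$ norm, by at most $2\sum_{k:\,n-k\notin\Lambda_{N-m}}q(k)$. The average of that bound over $\Lambda$ tends to zero. By (4), $|D-D^\circ|\le\epsilon_N$ for a deterministic sequence $\epsilon_N\to0$.

**Lemma IV.1.** *Suppose that for each $N$ there is a field $\hat X$, jointly distributed with $X$, and that $\limsup I(X_\Lambda;\hat X_\Lambda)/|\Lambda|\le R$ and $\limsup\mathbb ED\le\Delta$. Then $(R,\Delta)\in RD$.*

*Proof.* Fix $N$ and regard the blocks as i.i.d. letters with distortion measure $D^\circ$. Apply Shannon's rate-distortion theorem [1] to cubes of $(2j+1)^\nu$ blocks, with $j\to\infty$. This puts $\big(I(X_\Lambda;\hat X_\Lambda)/|\Lambda|,\ \mathbb ED+2\epsilon_N\big)$ in $RD$. Now let $N\to\infty$. ∎

### A. Achievability – Transform Coding

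We quantize the principal components of $Y$, and then obtain a valid reconstruction by posterior sampling. Blau and Michaeli [2] observed that such sampling doubles the minimum mean squared error.

**Theorem IV.2.** *For every pooling PMF and every $\theta>0$,*
$$\Delta\big(3|\mathcal Z|J(\theta)\big)\le d_{\max}^2|\mathcal Z|\sqrt{V(\theta)}.$$
*Moreover, $\Delta(0)\le d_{\max}^2|\mathcal Z|(\int S)^{1/2}$.*

*Proof.* For each $z$, center the vector $(Y_n(z))_{n\in\Lambda}$ and expand it in an eigenbasis of its covariance matrix. Discard the coefficients of variance $\lambda\le\theta$. Round each other coefficient to the nearest point $\sqrt\theta\,Q$, $Q\in\mathbb Z$. Each coefficient then has mean squared error at most $\min(\lambda,\theta)$.

For a retained coefficient, $\mathbb EQ^2\le9\lambda/(4\theta)$. Adding uniform noise to $Q$ and using the Gaussian maximum-entropy bound gives
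$$H(Q)\le\tfrac12\log\big(2\pi e(\mathbb EQ^2+\tfrac1{12})\big)\le\tfrac12\log(40\lambda/\theta)\le3\log(1+\lambda/\theta).$$

The covariance matrix is Toeplitz with symbol $S_z=|\mathcal Fq|^2f_z\le S$, whose Fourier coefficients are absolutely summable. Szegő's theorem states that $|\Lambda|^{-1}\sum_ig(\lambda_i)\to\int g(S_z)$ for continuous $g$. In any dimension, this follows by expanding the trace for monomials and then using polynomial approximation. Thus the list $M$ of all the integers $Q$ satisfies
$$\limsup\frac{H(M)}{|\Lambda|}\le3|\mathcal Z|J(\theta),\qquad\limsup\frac1{|\Lambda|}\sum_{n\in\Lambda}\mathbb E\operatorname{Var}(Y_n(z)\mid M)\le V(\theta).$$

Let $\hat X$ be a conditionally independent copy of $X$ given $M$. Then $I(X_\Lambda;\hat X_\Lambda)\le H(M)$, and
$$\mathbb E\big(Y_n(z)-\hat Y_n(z)\big)^2=2\,\mathbb E\operatorname{Var}(Y_n(z)\mid M).$$
The first claim follows from (3), Cauchy–Schwarz and Lemma IV.1. For the second, let $\theta\to\infty$ and recall that $RD$ is closed. ∎

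### B. Converse – Random Sampling

If a code has a small mean absolute error, a short extra message makes its error uniformly small on a sparse set of sites. On a random sparse set, however, the pooled values retain many degrees of freedom, so describing them is expensive. The use of random coordinate subsets is in the spirit of Bourgain and Tzafriri [9], although a second-moment calculation suffices here.

**Theorem IV.3.** *There is $c>0$, depending only on $\nu,p,\phi,d$, such that for every pooling PMF and every $\theta>0$,*
$$R\le c\,V(\theta)/\theta\quad\Longrightarrow\quad\Delta(R)\ge c\sqrt{V(\theta)}.$$

*Proof.* The function $\min(\cdot,\theta)$ is subadditive. By Lemma III.1(a) and (c), some pattern has a response $w$ for which $g=q*w$ satisfies
$$v:=\int\min(|\mathcal Fg|^2,\theta)\ge\frac{V(\theta)}{|\mathcal W|}>0.$$
Take $z,\tau,\Gamma,\zeta$ from Lemma III.1(b) for this pattern. Then $Y_n(z)-(g*\zeta)_n$ is a function of $\Gamma$. Put $\delta=v/\theta\le1$ and $\eta=\sqrt{\tau v}$.

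*Step 1: refining the code.* Consider codes achieving $(R,\Delta)$, and let $M$ be the message of the block $\Lambda$. Each $\hat Y_n^\circ$ is a function of $M$. By (3),
$$\bar e:=\frac1{|\Lambda|}\sum_{n\in\Lambda}\mathbb E|Y_n(z)-\hat Y_n^\circ(z)|\le\frac{2\Delta}{d_{\min}^2}+o(1).$$
Let $Q_n$ be an integer nearest to $(Y_n(z)-\hat Y_n^\circ(z))/\eta$. Its absolute value is at most twice that of this ratio. By (6) and concavity,
$$\sum_{n\in\Lambda}H(Q_n)\le3|\Lambda|\sqrt{2\bar e/\eta}.\tag{8}$$
For a fixed set $\mathcal I\subset\Lambda$, let $M_{\mathcal I}=(M,(Q_n)_{n\in\mathcal I})$. The pair $(M_{\mathcal I},\Gamma)$ determines $(g*\zeta)_n$ to within $\eta/2$ for every $n\in\mathcal I$.

*Step 2: the cost of this accuracy.* Put $\bar\zeta_j=\mathbb E[\zeta_j\mid M_{\mathcal I},\Gamma]$. Pinsker's inequality and conditional independence give
$$\sum_j\mathbb E\bar\zeta_j^2\le\frac12\sum_jI(\zeta_j;M_{\mathcal I}\mid\Gamma)\le\frac12H(M_{\mathcal I}).$$
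Let $\Phi=(g(n-j))_{n\in\mathcal I,\,j\in\mathbb Z^\nu}$, and let $\lambda_i$ be the nonzero eigenvalues of $K=\Phi\Phi^{\mathsf T}$. The corresponding right singular vectors $u_i$ are orthonormal and summable. Conditional expectation minimizes squared error, so Step 1 gives
$$\begin{aligned}
\frac{|\mathcal I|\tau v}4&\ge\mathbb E|\Phi(\zeta-\bar\zeta)|^2=\sum_i\lambda_i\big(\tau-\mathbb E\langle u_i,\bar\zeta\rangle^2\big)\\
&\ge\tau\sum_i\min(\lambda_i,v)-\frac v2H(M_{\mathcal I}).
\end{aligned}\tag{9}$$
In the last step we replaced $\lambda_i$ by $\min(\lambda_i,v)$, which is allowed because each parenthesis is nonnegative. We then used Bessel's inequality.

*Step 3: choosing the sites.* Include each site of $\Lambda$ in $\mathcal I$ independently with probability $\delta$. The matrix $K$ is the restriction to $\mathcal I$ of the Toeplitz matrix with symbol $|\mathcal Fg|^2$. Let $K'$ be the corresponding restriction for the symbol $\min(|\mathcal Fg|^2,\theta)$. Then $K\succeq K'\succeq0$, and the diagonal entries of $K'$ equal $v$. By Parseval's identity,
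$$\mathbb E_{\mathcal I}\operatorname{tr}(K'^2)\le\delta|\Lambda|v^2+\delta^2|\Lambda|\int\min(|\mathcal Fg|^2,\theta)^2\le\delta|\Lambda|v^2+\delta^2|\Lambda|\theta v=2\delta|\Lambda|v^2.$$
Eigenvalue monotonicity and the inequality $\min(x,v)\ge x-x^2/(4v)$ now yield
$$\mathbb E_{\mathcal I}\sum_i\min(\lambda_i,v)\ge\mathbb E_{\mathcal I}\Big[\operatorname{tr}K'-\frac{\operatorname{tr}(K'^2)}{4v}\Big]\ge\frac{\delta|\Lambda|v}2.$$
Averaging (9) over $\mathcal I$ and using (8), we obtain
$$\frac{\tau\delta|\Lambda|}2\le\mathbb E_{\mathcal I}H(M_{\mathcal I})\le H(M)+3\delta|\Lambda|\sqrt{2\bar e/\eta}.$$
Letting $N\to\infty$ gives
$$\frac\tau2\le\frac{R\theta}v+\frac6{d_{\min}}\sqrt{\frac\Delta\eta},$$
and this inequality extends to the closure $RD$. If $R\le\tau v/(4\theta)$, it forces $\Delta\ge(\tau d_{\min}/24)^2\sqrt{\tau v}$. There are finitely many patterns, so the theorem follows. ∎

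The rates in the two theorems are close, because
$$J(\theta)\le\frac{V(\theta)}\theta\log\Big(e+\frac{\max f}\theta\Big).\tag{10}$$
The function $V$ increases continuously and strictly from $0$ until it reaches $\int S$. For $0<\Delta^2<\int S$, define the *effective bandwidth* $\mathcal B(\Delta)=\Delta^2/\theta$, where $V(\theta)=\Delta^2$. For larger $\Delta$, put $\mathcal B(\Delta)=0$.

**Corollary IV.4.** *For every family of pooling PMFs, the convergence rate region is the closure of the set of $(\alpha,\beta)$ such that $\mathcal B_\sigma(\sigma^\beta)\le\sigma^\alpha$ for all large $\sigma$.*

*Proof.* Suppose the condition holds. Since $\theta\ge V(\theta)$, Theorem IV.2 and (10) give distortion $C\sigma^\beta$ at rate $O(\sigma^\alpha\log\sigma)$. When $\mathcal B_\sigma(\sigma^\beta)=0$, use the zero-rate bound instead.

Conversely, suppose that $\Delta_\sigma(\sigma^\alpha)\le\sigma^\beta$ for large $\sigma$, and fix $\epsilon>0$. If $\mathcal B_\sigma(\sigma^{\beta+\epsilon})>\sigma^{\alpha+\epsilon}$ for arbitrarily large $\sigma$, Theorem IV.3 would give $\sigma^\beta\ge c\sigma^{\beta+\epsilon}$ along that sequence. This is impossible, so $(\alpha+\epsilon,\beta+\epsilon)$ satisfies the condition. ∎

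### C. Geometric Pooling – The Complete Tradeoff

**Theorem IV.5.** *Let $\nu=1$ and $q=q_\sigma$.*

*(a) For every nonconstant finite-window feature map there is $R_0>0$ such that*
$$\Delta_\sigma(R)\asymp\sigma^{-1/2}(1+\sigma R)^{-3/2}\qquad(\sigma\ge1,\ 0\le R\le R_0).$$

*(b) In the basic model, (1) holds for all $\sigma\ge1$ and $R\ge0$.*

*Proof.* (a) By (5), $S(\omega)\le C(1+\sigma|\omega|)^{-4}$ on $[-\pi,\pi]$. By Lemma III.1(c), a matching lower bound holds for $|\omega|\le\omega_0$, with some fixed $\omega_0\in(0,1]$.

Take $\theta=(\sigma u)^{-4}$ with $u>0$. Then $S/\theta\le C(u/\omega)^4$, so $J(\theta)\le Cu$ and $V(\theta)\le Cu\theta$. Also $\int S\le C/\sigma$. Theorem IV.2 therefore gives
$$\Delta_\sigma(R)\le C\min\{\sigma^{-1/2},\ \sigma^{-2}R^{-3/2}\}.$$
If $1/\sigma\le u\le1$, then $S\ge c\theta$ for $|\omega|\le\omega_0u$, so $V(\theta)\ge cu\theta$. Theorem IV.3 gives $\Delta_\sigma(R_0u)\ge c\sigma^{-2}u^{-3/2}$ for a constant $R_0>0$. Now choose $u=\max\{R/R_0,1/\sigma\}$.

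(b) We may assume $R_0<H(p)$. Part (a) covers $R\le R_0$, and both sides of (1) vanish for $R\ge H(p)$. In between, we must show that $\Delta_\sigma(R)\asymp\sigma^{-2}\delta$, where $\delta=\Delta_H(R)$.

By (5), $e_{X_n}-e_{\hat X_n}=(1-s^2\nabla^2)(Y-\hat Y)_n$. Take $\ell^1$ norms, average over the block, and use (3). The converse for Hamming distortion then gives $\Delta_\sigma(R)\ge d_{\min}^2\delta/(1+4s^2)$.

For the upper bound, $\Delta_\sigma(R)\le\Delta_\sigma(R_0)\le C\sigma^{-2}$ suffices unless $\delta$ is smaller than a fixed constant. For small $\delta$, Fano's inequality gives
$$H(p)-R\le h_2(\delta)+\delta\log A\le2h_2(\delta),$$
where $h_2$ is the binary entropy function. Cut the source into words of length four. Independently in each word, exchange $1221$ and $2112$ with probability $t=5\delta/(p_1p_2)^2$, and leave all other words unchanged. The two special words are equally likely, so the mutual information per symbol is $H(p)-\frac12(p_1p_2)^2h_2(t)$. This is at most $R$ for small $\delta$, because $h_2(t)/h_2(\delta)\to5/(p_1p_2)^2$.

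One exchange adds $\pm(e_1-e_2)\nabla^2b$ to the indicator sequence, where $b$ is the indicator of the two middle sites. By (5), $q_\sigma*\nabla^2b=s^{-2}(q_\sigma*b-b)$, which has $\ell^1$ norm at most $4s^{-2}$. The triangle inequality and (3) bound the mean distortion by $Ct\sigma^{-2}$. Lemma IV.1 completes the proof. ∎

Substituting $R=\sigma^\alpha$ in part (a) gives the region sought in [6].

**Corollary IV.6.** *Let $\nu=1$, with geometric pooling and any nonconstant finite-window feature map. A pair $(\alpha,\beta)$ with $\alpha<0$ lies in the convergence rate region if and only if $\beta\ge\min\{-\frac12,-2-\frac32\alpha\}$.*

### D. Geometric Pooling – Exact Constants

**Theorem IV.7.** *In the basic model, let $\sigma\to\infty$, with $R\ge0$ depending on $\sigma$.*

*(a) If $\sigma R\to r\in[0,\infty)$, then $\sqrt\sigma\,\Delta_\sigma(R)\to\mathcal G(r)$.*

*(b) If $\sigma R\to\infty$ and $R\le(\log\sigma)^{-2}$, then $\sigma^2R^{3/2}\Delta_\sigma(R)\to\kappa$. The constant $\kappa$ is positive.*

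Posterior sampling loses a constant factor, so we need another way to turn a real-valued description into symbols. We use second-order sigma-delta modulation. Stable binary schemes of every order were constructed by Daubechies and DeVore [10]. The version below, for $A$ symbols, adds weak feedback to the greedy error-diffusion rule of halftoning [11].

**Lemma IV.8.** *Let $\{u_n\}_{n\in\mathbb Z}$ be PMFs on $\mathcal X$ with all entries at least $p_{\min}/2$. For each $N\ge1$ there is a sequence $\hat x$, determined by $u$, such that*
$$\frac1{|\Lambda|}\sum_{n\in\Lambda}\big|(q_\sigma*(e_{\hat x}-u))_n\big|\le C\sigma^{-2}+C\sigma/N.$$

*Proof.* Put $\gamma=p_{\min}/(4A)$. For $n<-N$ set $\hat x_n=1$ and $b_n=0$. Write $r_n=b_n-(1-\gamma)b_{n-1}$. For $n\ge-N$, let $\hat x_n$ index a largest entry of
$$v_n=r_{n-1}+u_n+\gamma(b_{n-1}-b_{n-2}),$$
and set $b_n=2b_{n-1}-b_{n-2}+u_n-e_{\hat x_n}$. Then $r_n=v_n-e_{\hat x_n}$.

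We claim that all entries of $r_n$ exceed $-1$. Assume this for all $k<n$. The entries of $r_k$ sum to zero, so $|r_k|_\infty\le A$. It follows that $|b_k|_\infty\le A/\gamma$ and
$$|b_k-b_{k-1}|_\infty=|r_k-\gamma b_{k-1}|_\infty\le2A.$$
Hence $v_n\ge r_{n-1}$ entrywise. The entries of $v_n$ sum to one, so the largest is positive, and the claim holds at $n$.

Thus $b$ is bounded by $A/\gamma$, and $u_n-e_{\hat x_n}=\nabla^2b_{n-1}$ for $n\ge-N$. By (5), $|q_\sigma*\nabla^2b|\le C\sigma^{-2}$. The sites below $-N$ contribute at most $Ce^{-(n+N)/\sigma}$ at $n$, which averages to at most $C\sigma/N$. ∎

**Lemma IV.9.** *Fix $\epsilon>0$. In the basic model, let $\sigma\to\infty$ with $\frac12(\log\sigma)^2\le L\le\sigma$, and put $\Delta_*=\sigma^{-2}L^{3/2}$. If $\Delta':=\mathcal D_{U_\sigma}(R')=O(\Delta_*)$, then*
$$\Delta_\sigma(R'+\epsilon/L)\le\Delta'+o(\Delta_*).$$

*Proof.* For each $\sigma$ we first let $N\to\infty$, and we omit terms that vanish per symbol in this limit. These include the contributions of sites outside the block or within $3\ell$ of its ends, where $\ell=\lceil L^{9/10}\rceil$. This is valid because the sequences $y$ and $u$ constructed below are bounded independently of $N$.

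Put $Y(t)=p+a_\sigma U_\sigma(t)$ and $\eta=L^{1/4}\Delta_*$. Since $a_\sigma\le1$, there is a description $\tilde Y$ of $Y$ on $[-N,N]$ with entropy at most $2NR'$ and integrated mean error at most $2N\Delta'$.

*Step 1: removing large errors.* By averaging over offsets, choose a grid $t_j=t_0+j\ell$ with
$$\sum_{t_j\in[-N,N]}\mathbb E\|E_j\|\le2N\Delta'/\ell,\qquad E_j=Y(t_j)-\tilde Y(t_j).$$
Let $\eta Q_j$ be a point of the lattice $\eta(\mathbb Z^A\cap\mathbb V)$ nearest to $E_j$ in $\|\cdot\|$. Put $y_j=\tilde Y(t_j)+\eta Q_j$, and put $y_j=p$ outside the block. Zero is a lattice point, so
$$\|y_j-Y(t_j)\|\le\min\{\|E_j\|,C\eta\},\qquad\eta\|Q_j\|\le2\|E_j\|.\tag{11}$$
Apply (6) to each coordinate and use concavity. The entropy of the $Q_j$ per symbol is at most
$$C\ell^{-1}\sqrt{\Delta'/\eta}=O(L^{-9/10-1/8}),$$
which is less than $\epsilon/L$ for large $\sigma$.

*Step 2: smoothing.* Let $\Psi$ be the quadratic B-spline, that is, the threefold convolution of $\mathbb 1_{[-1/2,1/2]}$. Define
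$$y(t)=\sum_j\Psi\big((t-t_j)/\ell\big)\,y_j.$$
The weights are nonnegative, vanish for $|t-t_j|\ge3\ell/2$, and reproduce affine functions. For fixed $j$, their sum over integer $t$ is $\ell$.

Let $y^*$ be defined in the same way from the true samples $Y(t_j)$. Subtracting the chord on $[n-3\ell/2,n+3\ell/2]$ and using Lemma III.3 gives $\mathbb E\|y^*(n)-Y_n\|\le C\sigma^{-2}\ell^{3/2}=o(\Delta_*)$. With (11) and convexity of the norm, this yields
$$\frac1{|\Lambda|}\sum_{n\in\Lambda}\mathbb E\|y(n)-Y_n\|\le\Delta'+o(\Delta_*).\tag{12}$$

*Step 3: inverting the pooling.* Put $u_n=y(n)-s^2\nabla^2y(n)$, so that $q_\sigma*u=y$ on $\mathbb Z$. The entries of $u_n$ sum to one. Define $u^*$ from $y^*$ likewise.

For $|t-t_j|<\ell/2$ we have $y''(t)=\ell^{-2}(y_{j+1}-2y_j+y_{j-1})$. The difference $\nabla^2y(n)$ is a convex combination of such values. Hence (11) gives
$$|y(n)-y^*(n)|+|u_n-u_n^*|\le C\eta(1+\sigma^2/\ell^2)\le CL^{-1/20}.$$
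By Lemma III.3 and the bound $\sum_kP_\sigma(t-k)^2\le C/\sigma$, each of $Y_n-p$, $y^*(n)-p$ and $u_n^*-p$ has the form $\sum_kc_k\xi_k$ with $\sum_kc_k^2\le C/\ell$.

Fix a neighborhood $\mathcal N$ of $p$ in which all entries are at least $p_{\min}/2$ and Lemma III.2 holds with equality. Let $\mathcal E_n$ be the event that $Y_n$, $y(n)$ and $u_n$ all lie in $\mathcal N$. Hoeffding's inequality gives $\mathbb P(\mathcal E_n^c)\le Ce^{-c\ell}$ for large $\sigma$.

Put $u_n'=u_n$ if $u_n\in\mathcal N$, and $u_n'=p$ otherwise. By Cauchy–Schwarz, $\mathbb E|u_n'-u_n|\le Ce^{-c\ell}$. Both exponential bounds are $o(\sigma^{-2})$, because $\ell\ge c(\log\sigma)^{9/5}$.

*Step 4: producing symbols.* Apply Lemma IV.8 to $u'$ to obtain $\hat X$. The block average of $\mathbb E|\hat Y_n-y(n)|$ is then $O(\sigma^{-2})=o(\Delta_*)$. By (4) and Lemma III.2,
$$W_2^2(Y_n,\hat Y_n)\le\|Y_n-y(n)\|+C|\hat Y_n-y(n)|+d_{\max}^2\mathbb 1_{\mathcal E_n^c}.$$
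By (12), the mean distortion is at most $\Delta'+o(\Delta_*)$. The sequence $\hat X$ is a function of $\tilde Y$ and the $Q_j$, so Lemma IV.1 applies at rate $R'+\epsilon/L$. ∎

*Proof of Theorem IV.7.* Put $L=\sigma/(1+\sigma R)$. For large $\sigma$ this lies in the range of Lemma IV.9, and $\Delta_*=\sigma^{-1/2}(1+\sigma R)^{-3/2}$.

For the lower bound, apply a fixed block code to all blocks meeting $[0,T+1]$. Within each block, compute $\hat Y_n^\circ$ from that block's message. Then interpolate the values $(\hat Y_n^\circ-p)/a_\sigma$ linearly. Let $T\to\infty$, and then let the block length grow. Lemma III.2, Lemma III.3 with $h=1$, and closedness of the attainable set give
$$\mathcal D_{U_\sigma}(R)\le\Delta_\sigma(R)/a_\sigma+C\sigma^{-2}.$$
By Theorem III.5 and (7), for each $\epsilon>0$,
$$\Delta_\sigma(R)\ge a_\sigma\sigma^{-1/2}\mathcal G\big(\sigma R+\epsilon(1+\sigma R)\big)-o(\Delta_*).\tag{13}$$

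For the upper bound, suppose first that $\liminf\sigma R>0$. Then $R\ge2\epsilon/L$ for small $\epsilon$ and large $\sigma$. Theorem III.5 followed by Lemma IV.9 gives
$$\Delta_\sigma(R)\le\sigma^{-1/2}\mathcal G\big(\sigma R-2\epsilon(1+\sigma R)\big)+o(\Delta_*).\tag{14}$$
The hypothesis of the lemma holds because Theorem III.4 implies $\mathcal G(r)\le C(1+r)^{-3/2}$.

Let $\sigma\to\infty$ and then $\epsilon\to0$ in (13) and (14). By Theorem III.4, this proves (a) for $r>0$ and the limit in (b). Theorem IV.5 then shows that $\kappa>0$.

For $r=0$, the bound (13) still applies. Lemma IV.8 with $u\equiv p$, together with (4), Lemma III.2 and Hoeffding's inequality, gives
$$\Delta_\sigma(0)\le\mathbb E\|Y_0-p\|+C\sigma^{-2}.$$
By the Lindeberg central limit theorem, $\sqrt\sigma(Y_0-p)$ converges in law to $N(0,\Sigma/4)$. Its second moments are bounded, so $\sqrt\sigma\,\mathbb E\|Y_0-p\|\to\mathcal G(0)$. ∎

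For the Hamming cost, $\|v\|=\frac12|v|_1$. The optimal distortion at every rate $R=o(1/\sigma)$ is then
$$\Delta_\sigma(R)\sim\frac1{\sqrt{8\pi\sigma}}\sum_{i=1}^A\sqrt{p_i(1-p_i)}.$$
The independent realization used in [6] doubles the limiting error covariance, so its distortion is asymptotically $\sqrt2$ times the optimum.

## Appendix A: Proofs for Section III

*Proof of Lemma III.1.* (a) Let $F=\sum_{n\in\Lambda}e^{-i\omega\cdot n}\mathbb 1\{Z_n=z\}$, and let $F^{(j)}$ be its value after $X_j$ is resampled. The Efron–Stein inequality [12] gives
$$\mathbb E|F-\mathbb EF|^2\le\frac12\sum_j\mathbb E|F-F^{(j)}|^2\le\sum_w\sum_j\Big|\sum_{n\in\Lambda}e^{-i\omega\cdot n}w(n-j)\Big|^2,$$
where $w$ ranges over the patterns with feature value $z$. Divide by $|\Lambda|$, let $N\to\infty$, and sum over $z$.

(b) Mark sites by fair coin flips independent of $X$. Call $j$ *isolated* if it is marked and no other site within $\ell^\infty$ distance $2m$ is marked. Call it *active* if it is isolated, the symbols around it form $x$, and $X_j\in\{a,b\}$. Let $\Gamma$ consist of the marks, the active set, and the symbols at inactive sites.

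Given the marks and the symbols at non-isolated sites, the activity of an isolated site depends only on its own symbol. Hence, given $\Gamma$, the active symbols are independent, and each equals $a$ with probability $\rho=p_a/(p_a+p_b)$. Put
$$\zeta_j=\mathbb 1\{j\text{ active}\}\big(\mathbb 1\{X_j=a\}-\rho\big),\qquad\tau=\rho(1-\rho)\,\mathbb P(0\text{ active})>0.$$
A feature window contains at most one active site, so the definition of $w$ gives the stated decomposition.

(c) The two stationary fields in the decomposition (b) are uncorrelated. Therefore $f\ge\tau|\mathcal Fw|^2$ for every pattern. If $f(0)=0$, every response must sum to zero.

Start from the all-ones configuration. Since $\phi$ is nonconstant, some $z\in\mathcal Z$ occurs nowhere in it. If every response summed to zero, the number of occurrences of $z$ would remain zero after any finite sequence of single-site changes. This contradicts the fact that $z$ is in the range of $\phi$. ∎

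*Proof of Lemma III.2.* Every coupling is a feasible flow, which gives the inequality. An optimal flow for $\mu-\mu'$ has off-diagonal mass at most $\|\mu-\mu'\|/d_{\min}^2$. Near $p$, this is less than $\min_i\mu_i$. Setting $F_{ii}=\mu_i-\sum_{j\ne i}F_{ij}$ then turns the flow into a coupling with the same cost. ∎

*Proof of Lemma III.3.* Let $t=\lambda t_-+(1-\lambda)t_+$, where $0\le\lambda\le1$ and $0\le t_+-t_-\le h$. Let $\chi$ be the tent function supported on $[t_-,t_+]$ with
$$-\chi''=\delta_t-\lambda\delta_{t_-}-(1-\lambda)\delta_{t_+}.$$
Then $0\le\chi\le h$ and $|\chi'|\le1$. Let $\mu$ denote either $\sum_k\xi_k\delta_k$ or $dB$. Since $-P_\sigma''=\sigma^{-2}(\delta_0-P_\sigma)$, the chord error of $P_\sigma*\mu$ is
$$\sigma^{-2}\int\psi\,d\mu,\qquad\psi=\chi-P_\sigma*\chi.\tag{15}$$
Young's inequality gives
$$\|\psi\|_{L^2}\le2h^{3/2},\qquad\|\psi'\|_{L^2}\le2h^{1/2}.\tag{16}$$
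Finally, $\sum_k\psi(k)^2\le2\|\psi\|_{L^2}^2+2\|\psi'\|_{L^2}^2\le Ch^3$. ∎

The two remaining proofs use a predictive code. Let $\Omega_h(U)$ be the supremum of the mean norms of the chord errors of $U$ on intervals of length at most $h$.

**Lemma A.1.** *If $U$ has continuous paths and $\mathbb E\|U(t)\|<\infty$ for every $t$, then $\mathcal D_U(C/h)\le C\,\Omega_h(U)$ for every $h>0$.*

*Proof.* Take $\eta>\Omega_h(U)$, and round $U(jh/2)/\eta$ to a nearest point $Q_j\in\mathbb Z^A\cap\mathbb V$. Then $\mathbb E|Q_{j+1}-2Q_j+Q_{j-1}|\le C$. By (6), the entropies of $Q_0$ and $Q_1$ are finite, and each further sample adds at most $C$ to the joint entropy. Linear interpolation of the points $\eta Q_j$ has mean error at most $C\eta$. Let $\eta\downarrow\Omega_h(U)$. ∎

*Proof of Theorem III.4.* The function $\mathcal G$ is finite. It is convex by time sharing, and lower semicontinuous because the attainable set is closed. It is therefore continuous on $[0,\infty)$.

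The zero description gives $\mathcal G(0)\le\mathbb E\|G_1(0)\|=\frac12\mathbb E\|B(1)\|$. For the reverse bound, fix a function $g$ and put $F_g=\int_0^T\|G_1-g\|$. Symmetry of $G_1$ gives $\mathbb EF_g\ge T\,\mathbb E\|G_1(0)\|$.

Shifting the driving noise by $u\in L^2$ changes $F_g$ by at most $C\sqrt T\|u\|_{L^2}$. Gaussian concentration for Lipschitz functionals [13] thus gives
$$\log\mathbb Ee^{\lambda(\mathbb EF_g-F_g)}\le C\lambda^2T\qquad(\lambda>0).$$
We now follow the selection-bias argument of [14]. For any description $\tilde G$, Jensen's inequality gives
$$\lambda\big(\mathbb EF_g-\mathbb E[F_g\mid\tilde G=g]\big)\le-\log\mathbb P(\tilde G=g)+C\lambda^2T.$$
Averaging over $g$ shows that the distortion per unit time is at least $\mathbb E\|G_1(0)\|-H(\tilde G)/(\lambda T)-C\lambda$. At zero rate, let $T\to\infty$ and then $\lambda\to0$.

For the last claim, drive $G_\sigma$ and $G_{\sigma'}$ by the same Brownian motion. In (15), the terms $\chi$ cancel in the difference $\sigma^2G_\sigma-\sigma'^2G_{\sigma'}$. Also $\|P_\sigma*\chi\|_{L^2}\le\|\chi\|_{L^1}\|P_\sigma\|_{L^2}\le h^2\sigma^{-1/2}$. Hence
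$$\Omega_h(\sigma^2G_\sigma-\sigma'^2G_{\sigma'})\le Ch^2(\sigma^{-1/2}+\sigma'^{-1/2}).$$
Lemma A.1 with $h=C/\epsilon$, together with (7), gives
$$\sigma^{3/2}\mathcal G((1+\epsilon)\sigma)\le\sigma'^{3/2}\mathcal G(\sigma')+C\epsilon^{-2}(\sigma^{-1/2}+\sigma'^{-1/2}).$$
Fixing $\sigma'$ shows that $\limsup r^{3/2}\mathcal G(r)$ is finite. Letting $\sigma\to\infty$ and then $\sigma'\to\infty$ gives
$$\limsup_{r\to\infty}r^{3/2}\mathcal G(r)\le(1+\epsilon)^{3/2}\liminf_{r\to\infty}r^{3/2}\mathcal G(r).$$
Now let $\epsilon\to0$. ∎

*Proof of Theorem III.5.* Let $\varrho_\ell$ be the Euclidean 2-Wasserstein distance between the law of $\ell^{-1/2}\sum_{k=0}^{\ell-1}\xi_k$ and $N(0,\Sigma)$. Weak convergence together with convergence of second moments implies convergence in this distance [15, Thm. 6.9]. The central limit theorem therefore gives $\varrho_\ell\to0$.

Couple $\xi$ with the increments of $B$, independently on the intervals $T_j=[j\ell,(j+1)\ell)$, so that $\mu=\sum_k\xi_k\delta_k-dB$ satisfies $\mathbb E|\mu(T_j)|^2=\ell\varrho_\ell^2$.

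On $T_j$, split the function $\psi$ of (15) into its average and a remainder. The square of the remainder is at most $\ell\int_{T_j}\psi'^2$ throughout $T_j$. Since $\operatorname{tr}\Sigma\le1$,
$$\mathbb E\Big|\int_{T_j}\psi\,d\mu\Big|^2\le2\varrho_\ell^2\int_{T_j}\psi^2+8\ell^2\int_{T_j}\psi'^2.$$
These integrals are independent and centered. Summing over $j$ and using (16) gives
$$\Omega_h(U_\sigma-G_\sigma)\le C\sigma^{-2}\big(\varrho_\ell h^{3/2}+\ell h^{1/2}\big).$$
Take $h=CL/\epsilon$ and $\ell=\lceil\sqrt L\rceil$. By Lemma A.1, both $U_\sigma-G_\sigma$ and its negative can be described at rate $\epsilon/L$ with distortion $o(\sigma^{-2}L^{3/2})$, uniformly in $\sigma$. Both inequalities now follow from (7). ∎
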